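# Dimension-stable estimation in Gaussian split-plot designs: a characterization and a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for high-dimensional split-plot designs relies on dimension-stable estimators, which are consistent uniformly in the dimensions. For normal observations with arbitrary covariance matrices, we determine which orthogonally invariant quantities have such an estimator. For a fixed number of groups, the only obstruction is a sequence of parameter pairs whose Gram matrices cannot be distinguished at any fixed sample size. A single plug-in estimator works whenever this obstruction is absent. For functionals of the spectrum that governs the usual quadratic form, the number of groups may also grow, and the criterion is explicit: the functional must be uniformly continuous in the sums and Euclidean norms of the tails of the spectrum. We also prove a square-root law. From $n$ subjects per group, this spectrum can be estimated so well that $k$ subjects cannot tell the estimate from the truth if and only if $k=o(\sqrt n)$. Among positive continuous linear spectral statistics, only combinations of the first two traces have ratio-consistent dimension-stable estimators. The Pearson degrees of freedom have none.

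**Keywords:** High-dimensional, split-plot designs, dimension stability, Gram matrices, spectral functionals.

## 1 Motivation and Introduction

A test for repeated measures has to be calibrated with quantities that depend on unknown covariance matrices. If nothing is assumed about the relation between dimension and sample size, these matrices cannot be estimated. One therefore estimates only the required functionals, with errors that are small in all dimensions at once. Such estimators are called dimension-stable. They underlie the procedures of Pauly et al. (2015) and Sattler and Pauly (2018), and the extension to groups of different dimensions by Sattler and Pauly (2022).

These estimators have been found one at a time, and the limits of the approach were unclear. Sattler and Pauly (2022) estimate two traces ratio-consistently. They would like to do the same for the Pearson degrees of freedom $f_P$, but obtain only an additive statement for $1/f_P$. They regard the standardized largest eigenvalue $\beta_1$, which their limit theorem involves, as practically inestimable. The general question behind this is: *which functionals have a dimension-stable estimator?*

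Individual functionals are well studied. For integers $p\ge3$, estimating $\operatorname{tr}\Sigma^p$ in dimension $d$ takes of order $d^{1-2/p}$ observations (Li et al., 2014; Kong and Valiant, 2017); see also Yang (2026) on sketches for Schatten norms. Eigenvalues can be estimated with small error relative to the Frobenius norm (Swartworth and Woodruff, 2023). Koltchinskii (2024) treats smooth trace functionals when the effective rank is at most of the order of the sample size. We know of no earlier necessary and sufficient condition.

We give one for all orthogonally invariant functionals in the normal model with a fixed number of groups. For spectral functionals we make it explicit, allow any number of groups, and find the exact worst-case exponent relating estimation to two-point testing. Conceptual predecessors are the consistency criterion of Le Cam and Schwartz (1960), the moduli of Donoho and Liu (1991), and the universal plug-in estimator of Acharya et al. (2017) for discrete distributions.

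Section 2 introduces the model, and Section 3 contains the estimators and the main results. Section 4 applies them to the quadratic form test, and Section 5 concludes. The proofs are collected in the appendix.

## 2 Statistical Model and Functionals

We observe independent vectors
$$X_{i,j}\sim\mathcal N_{d_i}(\mu_i,\Sigma_i),\qquad j=1,\dots,n_i,\quad i=1,\dots,a,$$
with positive semidefinite $\Sigma_i$. Put $N=\sum n_i$, $D=\sum d_i$ and $n=\min_i n_i-1$. A hypothesis $T\mu=0$ on the pooled mean is given by an orthogonal projection $T=(T_1,\dots,T_a)$ with $T_i\in\mathbb R^{D\times d_i}$. We call $(a,(d_i),(n_i),T)$ a *design*.

The hypothesis is tested with $Q_N=N\overline X^\top T\overline X$, where $\overline X$ stacks the group means. The null law of $Q_N$ is determined by the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $TV_NT$, where $V_N=\bigoplus_i (N/n_i)\Sigma_i$. We pad this *spectrum* $\lambda$ with zeros.

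The vectors $Y_{i,j}=T_iX_{i,j}$ lie in one space, whatever the $d_i$ are. Let $\vartheta=(m_i,B_i)_{i\le a}$ collect their means and covariance matrices. We consider two classes of functionals $F$ with values in a separable metric space with metric $\varrho$.

- An *invariant functional* $F(\vartheta)$ is unchanged by $(m_i,B_i)_i\mapsto(Om_i,OB_iO^\top)_i$ whenever $O^\top O=I$. Examples are the effect size $\|T\mu\|$ and all traces of products of the $B_i$. Here $a$ is fixed.
- A *spectral functional* $F(\lambda)$ depends only on the spectrum. Here $a$ is arbitrary.

In both cases the parameter may be restricted to a set $\mathcal S$, which is invariant in the first case. Sets and functionals are Borel and estimators are universally measurable. The selections below then exist by the Jankov–von Neumann theorem.

An estimator $\widehat F$, specified for every design, is *dimension-stable* if
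$$\sup\,\mathbb P\big(\varrho(\widehat F,F)>\varepsilon\big)\to0\quad\text{as }n\to\infty,\quad\text{for every }\varepsilon>0.$$
The supremum runs over all designs with the given $n$ and all parameters in $\mathcal S$. The choice $\varrho(x,y)=|\log(x/y)|$ gives ratio-consistency. The bias and variance conditions of Sattler and Pauly (2018) imply this property, so our impossibility results also hold under their definition. We call accuracy $\varepsilon$ *attainable at $n$* if some estimator makes the supremum at most $1/4$.

Let $P_\vartheta^k$ be the law of the Gram matrix of $(Y_{i,j})_{i\le a,\,j\le k}$. For a spectrum, let $P_\lambda^k$ be the law of
$$\sum_s\lambda_sg_sg_s^\top,\qquad g_s\overset{\text{iid}}{\sim}\mathcal N_k(0,I).$$
This is the Gram law of $k$ independent centred normal vectors with spectrum $\lambda$. With $\mathrm{TV}$ denoting total variation distance, put $\Delta_k(\vartheta,\vartheta')=\mathrm{TV}(P^k_\vartheta,P^k_{\vartheta'})$, and likewise for spectra. This distance is nondecreasing in $k$.

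Throughout, $c$ and $C$ are positive absolute constants whose values may change. The constant $C_{a,k}$ depends only on $a$ and $k$.

## 3 Estimators and their Asymptotics

A dimension-stable functional cannot separate parameters whose Gram laws nearly agree. For the converse we estimate the Gram law itself in total variation. The difficulty is that these laws can be singular and can involve arbitrarily many different scales.

We use random rotations within groups, as in the rotation tests of Langsrud (2005). Fix $k$ and put $b=4ak+k+13$. Form $J=\lfloor n/b\rfloor$ disjoint blocks of $b$ subjects from every group. Within a block, multiply the $b\times D$ data matrix of each group from the left by an independent Haar matrix from $\{O\in O(b):O\mathbf 1=\mathbf 1\}$. Then take the Gram matrix of the first $k$ rows of all groups. Let $\widehat P^k$ be its conditional law given the data, averaged over the blocks.

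**Lemma 3.1.** *For $n\ge b$, all designs and all parameters,*
$$\mathbb E\,\mathrm{TV}(\widehat P^k,P^k_\vartheta)\le C_{a,k}/\sqrt{\log n}.$$

Let $k_n\to\infty$ so slowly that $n\ge b$ eventually and this bound tends to zero. Let $\widehat\vartheta$ minimize $\mathrm{TV}(\widehat P^{k_n},P_\vartheta^{k_n})$ over $\mathcal S$, up to $1/n$. This estimator does not depend on $F$.

**Theorem 3.2.** *For fixed $a$ and an invariant functional $F$, the following are equivalent.*

a) *$F$ has a dimension-stable estimator.*

b) *If sequences $\vartheta_l,\vartheta_l'$ in $\mathcal S$ satisfy $\Delta_k(\vartheta_l,\vartheta_l')\to0$ for every fixed $k$, then $\varrho(F(\vartheta_l),F(\vartheta'_l))\to0$.*

c) *$F(\widehat\vartheta)$ is dimension-stable.*

For spectral functionals, condition b) can be expressed through the eigenvalues alone. Define
$$t_r=\sum_{s\ge r}\lambda_s,\qquad \tau_r=\Big(\sum_{s\ge r}\lambda_s^2\Big)^{1/2}.$$
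Call $\lambda$ and $\lambda'$ *$R$-close* if
$$|t_r-t_r'|+|\tau_r-\tau_r'|\le(\tau_r+\tau_r')/R\qquad\text{for all }r\le R.$$
Let $\omega_F(R)$ be the supremum of $\varrho(F(\lambda),F(\lambda'))$ over all $R$-close pairs in $\mathcal S$.

To estimate $t_r$ and $\tau_r$, we pool contrasts in the manner of Scheffé (1943). For $j\le n$ put
$$Z_j=\sum_{i=1}^a\sqrt{\frac N{n_i}}\;\frac{Y_{i,1}+\dots+Y_{i,j}-jY_{i,j+1}}{\sqrt{j(j+1)}}.$$
These vectors are independent, have law $\mathcal N_D(0,TV_NT)$, and are independent of $\overline X$. Their Gram matrix $G$ has law $P^n_\lambda$. With its eigenvalues $\gamma_1\ge\dots\ge\gamma_n$ and $p=n-r+1$, set
$$\widehat t_r=\frac1p\sum_{i\ge r}\gamma_i,\qquad \widehat\tau_r=\frac1p\Big(\sum_{i\ge r}(\gamma_i-\widehat t_r)^2\Big)^{1/2}.$$
The first is essentially the noise correction of Yata and Aoshima (2012). Residual Frobenius norms were estimated from sketches by Andoni and Nguyen (2013).

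**Lemma 3.3.** *For every spectrum and $r\le n/2$,*
$$\mathbb E|\widehat t_r-t_r|\le Cr^{3/2}\tau_r/\sqrt n,\qquad \mathbb E|\widehat\tau_r-\tau_r|\le Cr\,\tau_r/\sqrt n.$$

Let $\widehat\lambda_R$ be an element of $\mathcal S$ whose tail quantities satisfy
$$|t_r-\widehat t_r|+|\tau_r-\widehat\tau_r|\le\tau_r/R\qquad\text{for all }r\le R.\tag{1}$$
If there is none, take a fixed element of $\mathcal S$.

**Theorem 3.4.** *Let $F$ be a spectral functional, with no restriction on the number of groups.*

a) *$F$ has a dimension-stable estimator if and only if $\omega_F(R)\to0$ as $R\to\infty$. In that case $F(\widehat\lambda_R)$ with $R=n^{1/8}$ is one.*

b) *The infimum $\varepsilon_n(F)$ of the accuracies attainable at $n$ satisfies*
$$\tfrac12\,\omega_F(Cn^{48})\le\varepsilon_n(F)\le\omega_F(cn^{1/7}).$$

Thus $F$ can be estimated at a polynomial dimension-free rate exactly when $\omega_F$ decays polynomially. The exponents in b) are not optimized.

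In terms of $\Delta_k$ we can determine the exact exponent. Let $n_F(\varepsilon)$ be the least $n$ at which accuracy $\varepsilon$ is attainable. Let $k_F(\varepsilon)$ be the least $k$ such that, within $\mathcal S$, $\varrho(F(\lambda),F(\lambda'))>\varepsilon$ implies $\Delta_k(\lambda,\lambda')\ge1/2$. This is the sample size needed for the hardest two-point test.

**Theorem 3.5 (square-root law).**

a) *For all $k,n$ and every set $\mathcal S$ of spectra, there is an estimator $\widetilde\lambda\in\mathcal S$, computed from $G$, such that*
$$\sup_{\lambda\in\mathcal S}\mathbb E\,\Delta_k(\widetilde\lambda,\lambda)\le C\big(k/\sqrt n+n^{-1/10}\big).$$

b) *Let $a=1$, $T=I$ and $D=\lceil k/2\rceil$. For every estimator $\widehat P$ there is a positive definite covariance matrix for which*
$$\mathbb P\big(\mathrm{TV}(\widehat P,P^k_\lambda)\ge c\min(1,k/\sqrt n)\big)\ge0.3 .$$

c) *Every spectral functional satisfies*
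$$k_F(2\varepsilon)-1\le n_F(\varepsilon)\le C\,k_F(\varepsilon)^2 .$$
*For the class of all spectral functionals with values in metric spaces, the exponent $2$ cannot be lowered.*

**Remark 3.6.**

1) By a) and b), $P_\lambda^k$ can be estimated consistently, uniformly over designs and spectra, if and only if $k=o(\sqrt n)$. For $n^{2/5}\le k\le\sqrt n$, the minimax risk has exact order $k/\sqrt n$.

2) The estimators $\widehat\vartheta$, $\widehat\lambda_R$ and $\widetilde\lambda$ involve searches, and we make no claim about their running time. Computing $\widehat t_r$ and $\widehat\tau_r$ takes one $n\times n$ eigendecomposition.

## 4 Consequences for the Quadratic Form Test

Recall that $\beta_s=\lambda_s/\tau_1$ and $f_P=\tau_1^6/(\sum_s\lambda_s^3)^2$. Let $\mathcal S$ consist of all nonzero spectra.

**Corollary 4.1.**

a) *Let $f$ be continuous on $[0,\infty)$, with $f(0)=0$ and $f>0$ elsewhere. Then $\operatorname{tr}f(TV_NT)$ has a ratio-consistent dimension-stable estimator if and only if $f(x)=c_1x+c_2x^2$.*

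b) *None of $\lambda_1$, $\beta_1$ and $f_P$ has a ratio-consistent dimension-stable estimator.*

c) *For $s+1\le n/2$, the estimator $\widehat\beta_s=(\widehat t_s-\widehat t_{s+1})/\widehat\tau_1$, truncated to $[0,1]$, satisfies $\mathbb E|\widehat\beta_s-\beta_s|\le Cs^{3/2}/\sqrt n$.*

So the first two traces estimated by Sattler and Pauly (2022) exhaust the class in a), and their additive result for $1/f_P$ cannot be strengthened to ratio-consistency. For powers $f(x)=x^p$ with integer $p\ge3$, a) agrees with the lower bounds cited above. Additive estimation of $\beta_1$, which is what the limit theory needs, is possible. This also follows from Swartworth and Woodruff (2023).

Finally, $P^1_\lambda$ is the null law of $Q_N$, and $G$ is independent of $Q_N$. Comparing $Q_N$ with the $(1-\alpha)$-quantile of $P^1_{\widetilde\lambda}$ therefore gives a level within $Cn^{-1/10}$ of $\alpha$, for every design and nonzero spectrum. For two samples, Wang and Xu (2022) obtain asymptotic exactness without eigenvalue conditions and without normality.

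## 5 Conclusion

In normal split-plot designs with a fixed number of groups, dimension-stable estimability of an invariant functional is decided by pairs of parameters, and one estimator serves all estimable functionals. For the spectrum of $TV_NT$ and any number of groups, what can be learned uniformly in the dimension is exactly the information in the pairs $(t_r,\tau_r)$. Estimation then costs at most the square of the sample size for two-point testing, and in general no less.

Three questions remain open. Our rate for general invariant functionals is only logarithmic. Their characterization for growing $a$ is not covered. Finally, the proofs use normality, so other distributions would need new arguments.

## 6 Appendix

### 6.1 Auxiliary results

We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. We use the following published facts.

- **Hypercontractivity** (Nelson, 1973). If $g,g'$ are independent standard normal vectors and $0\le\theta\le\pi/2$, then $\mathbb P(g\in S,\ g\cos\theta+g'\sin\theta\in S)\le\mathbb P(g\in S)^{2/(1+\cos\theta)}$.
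- **Sudakov–Fernique inequality** (see Vitale, 2000). Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.
- **Mirsky (1960).** The $\ell_1$ and $\ell_2$ distances between the ordered eigenvalues of two symmetric matrices are bounded by the nuclear and Frobenius norms of their difference, respectively.
- **Koltchinskii and Lounici (2017).** The empirical second moment matrix $\widehat A$ of $n$ independent $\mathcal N(0,A)$ vectors satisfies $\mathbb E\|\widehat A-A\|\le C(\sqrt{\|A\|\operatorname{tr}A/n}+\operatorname{tr}A/n)$.

**Lemma 6.1.** *If accuracy $\varepsilon$ is attainable at $n$, then $\varrho(F(\vartheta),F(\vartheta'))>2\varepsilon$ implies $\Delta_{n+1}(\vartheta,\vartheta')\ge1/2$. The same holds for spectra.*

**Proof.** Embed both parameters in one space $\mathbb R^d$. Take $d_i=d$, $n_i=n+1$ and $T=a^{-1}\mathbf 1\mathbf 1^\top\otimes I_d$. All $\sqrt a\,T_i$ are then the same isometry. Hence $\mu_i=\sqrt a\,Om_i$ and $\Sigma_i=aOB_iO^\top$ give the value $F(\vartheta)$ for every orthogonal $O$.

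Mix over Haar-distributed $O$. Given their Gram matrix, the data are now uniform on an orbit, so the two mixtures have distance $\Delta_{n+1}$. The event $\{\varrho(\widehat F,F(\vartheta))\le\varepsilon\}$ has probability at least $3/4$ under one mixture and at most $1/4$ under the other. For spectra, take $a=1$ and mean zero. ∎

Put $U_s=g_sg_s^\top-I_k$. Let $\Xi$ be a symmetric $k\times k$ matrix with density proportional to $\exp(-\|\Xi\|_F^2/4)$. It has the same mean and covariance as $U_s$. Write $P(\lambda_{<q};t,\sigma)$ for the law of
$$\sum_{s<q}\lambda_sg_sg_s^\top+tI+\sigma\Xi,$$
with independent summands. Laws of this form occur in the classification of Olshanski and Vershik (1996). A sharp Gaussian approximation for Gram matrices without their diagonal is due to Brennan et al. (2022).

**Lemma 6.2.** *Let $r=4(k+4)$. In a) and b), assume $\tau_r>0$.*

a) $\mathrm{TV}\big(P_\lambda^k,P(\lambda_{<q};t_q,\tau_q)\big)\le Ck^8\lambda_q\tau_q^2/\tau_r^3$.

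b) *Replacing $(t_q,\tau_q)$ in $P(\lambda_{<q};t_q,\tau_q)$ by $(t,\sigma)$ with $\sigma\ge\tau_q$ changes the law by at most $Ck^3\big(|t-t_q|+(\sigma^2-\tau_q^2)^{1/2}\big)/\tau_r$.*

c) *Replacing positive weights $\lambda_s$ by positive weights $\lambda'_s$ changes the law by at most $\big(k\sum_s\log^2(\lambda_s/\lambda_s')\big)^{1/2}$.*

d) *Consider $m$ disjoint sets of positive weights, within each of which all ratios are at most $e^w$, where $w\le1$. Replacing each weight by the mean of its set changes the law by at most $Ckw^2\sqrt m$.*

**Proof.** We first prove a smoothing bound. Consider $\sum\lambda_sH_s$ over one residue class of indices modulo 4, where each $H_s$ is either $U_s$ or an independent copy $\Xi_s$ of $\Xi$. We claim that this sum has a density $f$ with
$$\int\|\nabla f\|_F\le Ck^{3/2}/\tau_r.\tag{2}$$

Split the class into consecutive blocks of $k+4$ indices, and let $x_j$ be the smallest weight in block $j$. Then $x_j\ge\lambda_{jr}$, so $\sum_jx_j^2\ge\tau_r^2/r$. For each block with $x_j>0$ and sum $S_j$, we find a centred matrix $\psi_j$ such that, for smooth test functions $\phi$,
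$$\mathbb E\nabla\phi(S_j)=\mathbb E\,\psi_j\phi(S_j),\qquad \mathbb E\|\psi_j\|_F^2\le Ck^2/x_j^2.$$

If the block contains some $\Xi_s$, take $\psi_j=\Xi_s/(2\lambda_s)$. Otherwise, the polar decomposition of the $k\times(k+4)$ matrix with columns $g_s$ shows that $S_j$ is a shift of $W^{1/2}MW^{1/2}$. Here $W$ is standard Wishart with $k+4$ degrees of freedom, and $M\succeq x_jI$ is independent of $W$ and orthogonally invariant. The matrix $S=M^{1/2}WM^{1/2}$ has the same eigenvalues. Both matrices are orthogonally invariant, so they have the same law.

Given $M$, the density of $S$ is proportional to $(\det S)^{3/2}\exp(-\operatorname{tr}M^{-1}S/2)$ and vanishes at the boundary of its support. Take $\psi_j=(M^{-1}-3S^{-1})/2$. The moment bound holds because the diagonal entries of $W^{-1}$ have law $1/\chi^2_5$.

As in Stam (1959), $\sum x_j^2\psi_j/\sum x_j^2$ satisfies the same identity for the whole sum. By independence its second moment is at most $Ck^2/\sum x_j^2$. This proves (2).

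a) For $s\ge q$, replace $U_s$ by $\Xi_s$, one index at a time. Three residue classes do not contain $s$. By (2), convolution with them turns a test function bounded by 1 into one with third derivatives at most $Ck^{9/2}/\tau_r^3$. The first two moments of $U_s$ and $\Xi_s$ agree, and the third moments of their Frobenius norms are at most $Ck^3$. By Taylor's formula the step costs at most $Ck^8\lambda_s^3/\tau_r^3$. Summing over $s$ gives a).

b) The change adds the independent matrix $(t-t_q)I+(\sigma^2-\tau_q^2)^{1/2}\Xi$. Apply (2).

c) The Hellinger affinity of $\mathcal N(0,1)$ and $\mathcal N(0,e^\delta)$ is $\cosh(\delta/2)^{-1/2}\ge e^{-\delta^2/16}$. Apply this to all coordinates of the vectors $\sqrt{\lambda_s}g_s$.

d) In a set $\mathcal B$ with mean $\bar\lambda$, put $\delta_s=\lambda_s-\bar\lambda$ and $\lambda_s(u)=\bar\lambda+u\delta_s$ for $0\le u\le1$. Let $G_u=\sum\lambda_s(u)g_sg_s^\top$, summed over all $m$ sets. For purely imaginary symmetric $\Theta$ put
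$$\varphi_u=\mathbb E\,e^{\operatorname{tr}(\Theta G_u)/2},\qquad L_s=\Theta(I-\lambda_s(u)\Theta)^{-1}.$$
Then $\partial_u\varphi_u=\frac12\varphi_u\sum\delta_s\operatorname{tr}L_s$. Since $\sum_{\mathcal B}\delta_s=0$, the resolvent identity gives
$$\sum_{s\in\mathcal B}\delta_sL_s=\frac1{|\mathcal B|}\sum_{s<t}(\delta_s-\delta_t)(L_s-L_t)=\frac u{|\mathcal B|}\sum_{s<t}(\delta_s-\delta_t)^2L_sL_t .$$
For $s\ne t$, Gaussian integration gives
$$\mathbb E\big[\operatorname{tr}(U_sU_t)e^{\operatorname{tr}(\Theta G_u)/2}\big]=\lambda_s(u)\lambda_t(u)\operatorname{tr}(L_sL_t)\,\varphi_u.$$
Hence $\partial_u\varphi_u=\mathbb E[\Psi_ue^{\operatorname{tr}(\Theta G_u)/2}]$, where
$$\Psi_u=\sum_{\mathcal B}\frac u{2|\mathcal B|}\sum_{s<t\text{ in }\mathcal B}\frac{(\delta_s-\delta_t)^2}{\lambda_s(u)\lambda_t(u)}\operatorname{tr}(U_sU_t).$$
The traces are centred and uncorrelated, with variance $2k(k+1)$. Thus $\mathbb E\Psi_u^2\le Cmk^2w^4$. By uniqueness of Fourier transforms, the distance between the laws of $G_0$ and $G_1$ is at most $\int_0^1\mathbb E|\Psi_u|\,du$. Adding the remaining independent summands cannot increase it. ∎

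The last lemma is a weighted form of the selection rule of Yatracos (1985); compare Birgé (2006).

**Lemma 6.3.** *Let $P_1,P_2,\dots$ be laws with weights $\ell_i$ satisfying $\sum e^{-\ell_i}\le1$. From $J$ independent observations with an arbitrary law $P$, one can select $\widehat P$ among them such that, for every $i$,*
$$\mathbb E\,\mathrm{TV}(\widehat P,P)\le3\,\mathrm{TV}(P_i,P)+C\sqrt{(\ell_i+1)/J}.$$

**Proof.** Choose sets $A_{ij}=A_{ji}$ attaining $\mathrm{TV}(P_i,P_j)$. Let $\overline P$ be the empirical law and $p_i=\sqrt{\ell_i/J}$. By Hoeffding's inequality,
$$\zeta=\sup_{i,j}\big(|(\overline P-P)(A_{ij})|-p_i-p_j\big)_+$$
satisfies $\mathbb P(\zeta>u)\le2e^{-2Ju^2}$. Put
$$s_i=p_i+\sup_j\big(|(\overline P-P_i)(A_{ij})|-p_j\big).$$
Then $s_i\le\mathrm{TV}(P_i,P)+2p_i+\zeta$ and $\mathrm{TV}(P_i,P_j)\le s_i+s_j$. Select a minimizer of $s_j$ up to $1/J$. ∎

### 6.2 Proofs

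**Proof of Lemma 3.1.** Consider one block, with data matrices $\mathbf 1m_i^\top+E_i$. Let $E'$ be an independent copy of $E=(E_i)$, and let $\mathbf Y_\theta$ consist of the matrices $\mathbf 1m_i^\top+E_i\cos\theta+E_i'\sin\theta$. This is the Gaussian rotation path of Maurey and Pisier (see Pisier, 1986). Write $\mathbb K$ for the product of the $a$ rotation groups and $P_{\mathbf Y}$ for the conditional Gram law of the block. We first show
$$\mathbb E\,\mathrm{TV}(P_{\mathbf Y_0},P_{\mathbf Y_\theta})\le C_{a,k}\,\theta.\tag{3}$$
The idea is that the effect of fresh noise on the Gram matrix can be reproduced by a rotation of bounded speed.

*Step 1: reproducing the noise.* Let $\dot{\mathbf Y}_\theta=\partial_\theta\mathbf Y_\theta$. For every $\theta$ and $O\in\mathbb K$, the pair $(O\mathbf Y_\theta,O\dot{\mathbf Y}_\theta)$ has the law of $(\mathbf Y_0,E')$. Let $y$ and $\dot y$ be the $ak\times D$ matrices formed by the first $k$ rows of all groups in these two arrays. The Gram matrix is $yy^\top$.

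Put $p=2ak+6$, so that $b=k+2p+1$. For $l\le p$, define
$$c_l=(e_{k+2l}-e_{k+2l+1})/\sqrt2,\qquad z_{il}=c_l^\top(O\mathbf Y_\theta)_i.$$
For $j\le k$, the skew-symmetric matrix
$$A_{jl}=(e_j-e_{k+1})c_l^\top-c_l(e_j-e_{k+1})^\top$$
annihilates $\mathbf 1$. Let $\partial_{ijl}$ denote differentiation on $\mathbb K$ along $O_i\mapsto e^{uA_{jl}}O_i$. It moves row $(i,j)$ of $y$ with velocity $z_{il}$ and fixes the other rows of $y$.

Let $v_{ij}\in\mathbb R^p$ be the solution of smallest norm of
$$\sum_{l\le p}v_{ijl}\,z_{il}y^\top=\dot y_{ij}\,y^\top.\tag{4}$$
Given $y$, the $p+1$ vectors $z_{il}y^\top$ and $\dot y_{ij}y^\top$ are independent centred normal vectors in $\mathbb R^{ak}$ with a common covariance matrix. So (4) is almost surely solvable. For smooth $\phi$ with $|\phi|\le1$, it follows that
$$\partial_\theta\int\phi(yy^\top)\,dO=\sum_{i,j,l}\int v_{ijl}\,\partial_{ijl}\phi(yy^\top)\,dO.\tag{5}$$

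*Step 2: integration by parts.* Fix $i,j,l$. The orbits of $\partial_{ijl}$ are circles, and Haar measure is a mixture of the uniform laws on them. On a circle, the coefficients of (4) are trigonometric polynomials of degree at most two, and the rank of the system is constant off a finite set. At constant rank, the Moore–Penrose inverse is a rational function of the entries, with degree bounded in terms of the size of the matrix.

Hence $v_{ijl}$ agrees, off a finite set, with a ratio of trigonometric polynomials of degree at most $C_{a,k}$. Such a function has at most $C_{a,k}$ intervals of monotonicity, so its variation is at most $C_{a,k}$ times its supremum. After integration by parts, the corresponding term of (5) is at most
$$C_{a,k}\int\sup_u\|v_{ij}(u)\|\,dO$$
in absolute value, where the supremum runs over the circle through $O$. This bound does not involve $\phi$.

We bound its expectation. Along the circle, all rows of $y$ stay in the span $\mathcal V$ of $ak+2$ vectors taken at $u=0$: the rows of $y$, row $k+1$ of group $i$, and $z_{il}$. The vectors $z_{il'}$ with $l'\neq l$ are constant along the circle and independent of $\mathcal V$. Moreover, $\dot y_{ij}(u)$ is a combination, with coefficients bounded by 1, of rows $j$ and $k+1$ and contrast $l$ of $(O\dot{\mathbf Y}_\theta)_i$. These three vectors have law $\mathcal N(0,B_i)$ and are independent of $\mathbf Y_\theta$.

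Express the projection onto $\mathcal V$ of each of the three as a combination of the projections of the $z_{il'}$, $l'\ne l$. Given $\mathcal V$, all these projections are independent and have the same centred normal law, of some rank $\nu\le ak+2$. By the formula for the mean of an inverse Wishart matrix, the smallest coefficient vector has expected squared norm $\nu/(p-\nu-2)\le1$. Combining the three coefficient vectors solves (4) for all $u$ at once. Thus $\mathbb E\sup_u\|v_{ij}(u)\|\le3$. Integrating (5) over $\theta$ proves (3).

*Step 3: averaging the blocks.* We may assume that $J$ is large. Put $M=\sqrt J$ and $\theta=(8/\log_2J)^{1/2}$. For a Borel set $A$ let $f(\mathbf Y)=P_{\mathbf Y}(A)$, so that $\mathbb Ef=P^k_\vartheta(A)$.

For $u\ge M\mathbb Ef$, the set $\{f>u\}$ has probability at most $1/M$. Since $2/(1+\cos\theta)\ge1+\theta^2/4$ and $M^{-\theta^2/4}=1/2$, hypercontractivity gives
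$$\mathbb P\big(f(\mathbf Y_0)>u\big)\le2\,\mathbb P\big(f(\mathbf Y_0)>u\ge f(\mathbf Y_\theta)\big).$$
Integrating over $u$ and using exchangeability of $(\mathbf Y_0,\mathbf Y_\theta)$, we get
$$\mathbb E(f-M\mathbb Ef)_+\le\mathbb E|f(\mathbf Y_0)-f(\mathbf Y_\theta)|.$$
The variance of $\min(f,M\mathbb Ef)$ is at most $M(\mathbb Ef)^2$. As the blocks are independent,
$$\mathbb E|\widehat P^k(A)-P_\vartheta^k(A)|\le2\,\mathbb E|P_{\mathbf Y_0}(A)-P_{\mathbf Y_\theta}(A)|+\sqrt{M/J}\,P^k_\vartheta(A).$$
Sum over a finite partition and apply (3). Refining along partitions that generate the Borel sets gives $\mathbb E\,\mathrm{TV}(\widehat P^k,P_\vartheta^k)\le C_{a,k}\theta+J^{-1/4}$. ∎

**Proof of Theorem 3.2.** Lemma 6.1 shows that a) implies b), and c) trivially implies a).

Assume b) and fix $\varepsilon>0$. There is a $k$ such that $\Delta_k(\vartheta,\vartheta')\le1/k$ implies $\varrho(F(\vartheta),F(\vartheta'))\le\varepsilon$. Otherwise one counterexample for each $k$ would contradict b), because $\Delta_k$ is monotone in $k$. For $k_n\ge k$,
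$$\Delta_k(\widehat\vartheta,\vartheta)\le2\,\mathrm{TV}(\widehat P^{k_n},P_\vartheta^{k_n})+1/n.$$
By Lemma 3.1 the right side tends to zero in mean, uniformly. This proves c). ∎

**Proof of Lemma 3.3.** If $\tau_r=0$, then $G$ has rank less than $r$ and both estimators vanish. Assume $\tau_r>0$.

Write $G=\sum\lambda_sg_sg_s^\top$ with $g_s\in\mathbb R^n$. Let $G'$ be its compression to the orthogonal complement of $g_1,\dots,g_{r-1}$. Then $G'=\sum_{s\ge r}\lambda_sg_s'g_s'^\top$ with independent standard normal $g_s'\in\mathbb R^p$. Its eigenvalues $u_1\ge\dots\ge u_p$ satisfy $\gamma_{r-1+i}\le u_i$ by interlacing.

*The largest eigenvalue of $G'$.* With sums over $s\ge r$ such that $\lambda_s>0$,
$$u_1=\sup_{\|e\|=1,\;v}\Big\{2\sum v_s\,e^\top g_s'-\sum v_s^2/\lambda_s\Big\}.$$
Replace $\sum v_se^\top g_s'$ by $v^\top h+\|v\|e^\top h'$, with independent standard normal $h,h'$. This increases the increment variance between $(e,v)$ and $(\tilde e,\tilde v)$ by
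$$(\|v\|-\|\tilde v\|)^2+2(\|v\|\|\tilde v\|-v^\top\tilde v)(1-e^\top\tilde e)\ge0 .$$
Now use $2\|v\|\|h'\|\le\|v\|^2/y+y\|h'\|^2$ with $y=\lambda_r+\tau_r/\sqrt p$. The Sudakov–Fernique inequality gives
$$\mathbb Eu_1\le yp+t_r+\sum\frac{\lambda_s^2}{y-\lambda_s}\le t_r+p\lambda_r+2\sqrt p\,\tau_r.$$
On the other hand, $u_1$ is at least the Rayleigh quotient at $g_r'$, whose $L_1$ distance from $t_r+p\lambda_r$ is at most $C\sqrt p\,\tau_r$. With $x=t_r+n\lambda_r$, the two bounds give
$$\mathbb E(u_1-x)_+\le C\sqrt n\,\tau_r.\tag{6}$$

*Comparison of $G$ with $G'$.* Lowering the first $r-1$ weights to $\lambda_r$ gives
$$G\succeq\lambda_r\sum_{s<r}g_sg_s^\top+\sum_{s\ge r}\lambda_sg_sg_s^\top=(xI_{r-1}\oplus G')+H.$$
The last diagonal block of $H$ vanishes, so $H$ has rank at most $2r$. The entries of the second sum have variance at most $2\tau_r^2$, and $\mathbb E\|(g_s^\top g_t)_{s,t<r}-nI\|_F^2\le r^2n$. Hence $\mathbb E\|H\|_F^2\le Cr^2n\tau_r^2$.

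The $p$ smallest eigenvalues of $xI_{r-1}\oplus G'$ lie below the corresponding $u_i$. Comparing traces shows that the total difference is at most $r(u_1-x)_+$. By (6) and Mirsky's inequality, the nonnegative vector $(u_i-\gamma_{r-1+i})_i$ has expected $\ell_2$ norm at most $Cr\sqrt n\,\tau_r$ and expected $\ell_1$ norm at most $Cr^{3/2}\sqrt n\,\tau_r$. So it suffices to treat the estimators computed from the $u_i$.

The mean of the $u_i$ has expectation $t_r$ and variance $2\tau_r^2/p$. The variable $\|G'-t_rI\|_F^2$ has expectation $p(p+1)\tau_r^2$. Its variance is at most $Cp^3\tau_r^4$, since entries with disjoint indices are independent and the centred entries have fourth moments at most $C\tau_r^4$. Both claims follow. ∎

**Proof of Theorem 3.4.** By Lemma 3.3 and Markov's inequality, the true spectrum violates (1) with probability at most $CR^{7/2}/\sqrt n$. If it satisfies (1), it is $R$-close to $\widehat\lambda_R$. This proves sufficiency in a) and the upper bound in b).

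By Lemma 6.1, the remaining claims follow once we show that $R$-close spectra satisfy
$$\Delta_k(\lambda,\lambda')\le Ck^8R^{-1/6}.\tag{7}$$
We may assume $R\ge Ck^{48}$. Put $r=4(k+4)$. For $s\le R-1$, the numbers $\tau_s$ and $\tau_s'$ differ by a factor of at most 2. Also $|\lambda_s-\lambda_s'|\le6\tau_s/R$, because $\lambda_s=t_s-t_{s+1}$.

Let $q$ be the first index with $\lambda_q<R^{-1/2}\tau_q$, or $\lceil R^{1/3}\rceil$ if that comes first. For $s<q$, either $\lambda_s=\lambda'_s=0$ or $|\log(\lambda_s/\lambda_s')|\le CR^{-1/2}$. Furthermore,
$$\tau_q\le2\tau_r,\qquad\lambda_q\le CR^{-1/6}\tau_r.$$
The first inequality is clear for $q\ge r$, and otherwise follows from $\tau_q^2-\tau_r^2\le r\tau_q^2/R$. The second follows from the stopping rule or from $(q-r+1)\lambda_q^2\le\tau_r^2$. Both hold for $\lambda'$ with other constants.

If $\tau_r=0$, Lemma 6.2 c) gives (7). Otherwise apply Lemma 6.2 a) to both spectra, then b) to the one with smaller $\tau_q$, and finally c). The errors are at most $Ck^8R^{-1/6}$, $Ck^3R^{-1/2}$ and $C\sqrt k\,R^{-1/3}$. ∎

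**Proof of Theorem 3.5 a).** Since $\Delta_k\le1$ is monotone in $k$, we may assume that $n$ is large and $n^{2/5}\le k\le c\sqrt n$. In particular, $k/\sqrt n\ge k^{-1/4}$.

Use the first $n_0=\lceil n/2\rceil$ vectors $Z_j$ as a pilot sample. The others yield $J\ge cn/k$ independent observations from $P_\lambda^k$. We show that, given the pilot, a good approximation to $P^k_\lambda$ has a description of expected length $O(k)$.

*Step 1: an approximating law.* Put $r=4(k+4)$, $\tau=\tau_r$ and $w=k^{-9/10}$. Assume first that $\tau>0$, and let $\sigma$ be the integer power of $e$ in $[\tau,e\tau)$. Let $q$ be the first index with $\lambda_q<k^{-10}\tau$. Then $q\le r+k^{20}$ and $\tau_q^2\le2\tau^2$.

Sort the weights with $s<q$ into bins $[e^{jw},e^{(j+1)w})$, $j\in\mathbb Z$. Call an occupied bin *high* if its left endpoint is at least $k^{10}\tau$, and *low* otherwise. High bins contain only indices $s<r$. There are at most $Cw^{-1}\log k$ low bins.

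Modify $P_\lambda^k$ as follows. The errors come from Lemma 6.2.

| Modification | Error |
|---|---|
| Pass to $P(\lambda_{<q};t_q,\tau_q)$ | $Ck^{-2}$ |
| Round $t_q$ to a multiple of $k^{-10}\sigma$, and $\tau_q^2$ up to a multiple of $k^{-20}\sigma^2$ | $Ck^{-7}$ |
| Replace the weights in each bin by their mean | $Ck^{-3/10}$ |
| Round the logarithms of the low means to multiples of $k^{-12}$ | $Ck^{-3/2}$ |
| Round the logarithms of the high means to multiples of $n^{-1/2}$ | $Ck/\sqrt n$ |

The resulting law $P^*$ is within $Ck/\sqrt n$ of $P^k_\lambda$. If $\tau=0$, bin all positive weights, call every occupied bin high, and use only the third and fifth modifications.

*Step 2: the pilot.* Now let $g_s\in\mathbb R^{n_0}$, $\gamma_s$ and $\widehat\tau_r$ refer to the pilot. Put
$$M=(g_s^\top g_t/n_0)_{s,t<r},\qquad \Lambda=\operatorname{diag}(\lambda_s)_{s<r}.$$
Let $\xi_s$ be the ordered eigenvalues of $\Lambda^{1/2}M\Lambda^{1/2}$. Let $\mathcal E$ be the event on which
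$$\tau/2\le\widehat\tau_r\le2\tau,\qquad\Big\|\sum_{s\ge r}\lambda_sg_sg_s^\top-t_rI\Big\|\le kn_0\tau,\qquad\|M-I\|\le\tfrac12 .$$
Lemma 3.3 and the second moments of the Frobenius norms give $\mathbb P(\mathcal E^c)\le Ck/\sqrt n$.

Put $\widehat\xi_s=(\gamma_s-\gamma_r)/n_0$. On $\mathcal E$, Weyl's inequality gives $|\gamma_r-t_r|\le kn_0\tau$ and $|\widehat\xi_s-\xi_s|\le2k\tau$. For $s$ in a high bin, $\delta_s=|\xi_s/\lambda_s-1|$ is at most $1/2$ on $\mathcal E$, and therefore
$$|\log(\widehat\xi_s/\lambda_s)|\le C(\delta_s+n^{-1/2}).\tag{8}$$

*Step 3: describing $P^*$.* Give a nonempty finite integer sequence $(z_i)$ the weight
$$\ell=\sum_i\big(2+2\log(1+|z_i|)\big).$$
Then $\sum e^{-\ell}\le1$, summed over all such sequences. Describe $P^*$ by the following integers:

1. an indicator of $\tau=0$, and the numbers of high and low bins;
2. if $\tau>0$, the difference $\log\sigma-\lfloor\log\widehat\tau_r\rfloor$, the grid position of the rounded $\tau_q^2$, and that of the rounded $t_q$ relative to $\gamma_r$;
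3. for each low bin, its multiplicity and the grid position of its rounded log mean relative to $\log\sigma$;
4. for each high bin, in decreasing order, its multiplicity and the grid position of its rounded log mean relative to the log mean of the corresponding $\widehat\xi_s$.

Reference values are rounded to the respective grid. Given the pilot, such a sequence determines a law. Assign a fixed law to all invalid sequences.

On $\mathcal E$, every listed integer is at most $k^C$ in absolute value. So items 1–3 have weight $O(w^{-1}\log^2k)=O(k)$. The high multiplicities sum to less than $r$ and also have weight $O(k)$. By (8), it remains to show
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\mathcal B\text{ high}}\log\big(2+\sqrt n\max_{s\in\mathcal B}\delta_s\big)\Big]\le Ck.\tag{9}$$

*Step 4: proof of (9).* Let $j_t$ be the bin number of a positive $\lambda_t$ with $t<r$, and put
$$\Phi_j=\sum_{t:\ 2\le|j_t-j|\le2/w}\frac1{w|j_t-j|}.$$
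Since $\sum_{j\in\mathbb Z}\Phi_j\le Crw^{-1}\log k$, at most $Cw^{-1}\log k$ bins have $\Phi_j>k$. Each contributes $O(\log k)$ to (9), so together they contribute $O(k)$.

Consider any other high bin $\mathcal B$. Let $c_{\mathcal B}$ count the indices $t<r$ in it and its two neighbours. For $s\in\mathcal B$ and $0<\eta\le1$, put
$$A=\operatorname{diag}\Big(\frac{\lambda_t}{\eta\lambda_s+|\lambda_s-\lambda_t|}\Big)_{t<r}.$$
Then $\|A\|\le1/\eta$. For $|j_t-j_s|\ge2$, the entry with index $t$ is at most $1+2/(w|j_t-j_s|)$. Hence $\operatorname{tr}A\le c_{\mathcal B}/\eta+Ck$.

If $\|A^{1/2}(M-I)A^{1/2}\|\le1$, then
$$\pm\Lambda^{1/2}(M-I)\Lambda^{1/2}\preceq\operatorname{diag}(\eta\lambda_s+|\lambda_s-\lambda_t|)_{t<r}.$$
The Courant–Fischer formula, applied to the coordinates $t\ge s$ and $t\le s$, then gives $\delta_s\le\eta$. Take $\eta=y/\sqrt n$ with $1\le y\le\sqrt n$. The Koltchinskii–Lounici bound, Markov's inequality and a union bound yield
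$$\mathbb P\big(\sqrt n\max_{s\in\mathcal B}\delta_s>y\big)\le Cc_{\mathcal B}^{3/2}y^{-1/2}.$$
So $\mathcal B$ contributes at most $C\log(2+c_{\mathcal B})$ to (9). As $\sum c_{\mathcal B}\le3r$, (9) follows.

*Step 5: selection.* Apply Lemma 6.3 conditionally on the pilot. By Jensen's inequality, the selected law $\widehat P$ satisfies
$$\mathbb E\,\mathrm{TV}(\widehat P,P^k_\lambda)\le\mathbb P(\mathcal E^c)+Ck/\sqrt n+C\sqrt{k/J}\le Ck/\sqrt n.$$
Choose $\widetilde\lambda\in\mathcal S$ to minimize $\mathrm{TV}(P^k_{\widetilde\lambda},\widehat P)$ up to $1/n$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.5 b) and c).** For $v\in\{0,1\}^D$, take mean zero and a diagonal covariance matrix with entries $\lambda_s(v)=L^{-s}e^{\eta v_s}$, where $\eta=c/\sqrt n$. For small $c$, changing one coordinate of $v$ changes the law of the data by at most $1/20$ in total variation. By Assouad's argument, every estimator of $v$ has expected Hamming error at least $0.475D$ for some $v$. Its error is then at least $D/4$ with probability at least $0.3$.

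Consider the $k\times k$ Gram matrix as $L\to\infty$. By the Cauchy–Binet formula, $\gamma_s/\lambda_s$ converges to the squared distance of $g_s$ from the span of $g_1,\dots,g_{s-1}$. These limits are independent $\chi^2_{k-s+1}$ variables.

Let $v$ and $v'$ differ in $h$ coordinates. The two limit laws of $\sum_s(v_s-v'_s)\log(L^s\gamma_s)$ are translates of each other by $\eta h$, with variance at most $Ch/k$. By Chebyshev's inequality, some interval of length $\eta h$ has probability at least $c\min(1,\eta\sqrt{kh})$. The two distribution functions differ by this much at one of its endpoints. Hence, for large $L$ and all pairs with $h\ge D/4$,
$$\Delta_k(\lambda(v),\lambda(v'))\ge c\min(1,k/\sqrt n).$$
Estimating $v$ by the vector whose Gram law is nearest to $\widehat P$ proves b).

In c), the lower bound is Lemma 6.1. For the upper bound, take $k=k_F(\varepsilon)$ and $n=Ck^2$ with $C$ a large integer. By a), $\Delta_k(\widetilde\lambda,\lambda)<1/2$ with probability at least $3/4$, and then $\varrho(F(\widetilde\lambda),F(\lambda))\le\varepsilon$.

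For sharpness, take $F(\lambda)=P_\lambda^k$, $\varrho=\mathrm{TV}$ and a small absolute constant $\varepsilon$. Disjoint diagonal blocks of a Gram matrix are independent, so $k_F(\varepsilon)\le Ck$. By b), $n_F(\varepsilon)\ge k^2$. ∎

**Proof of Corollary 4.1.** For $x\ge0$ and $h>0$, the tuples
$$(x,\ x+2h,\ x+2h,\ x+2h)\quad\text{and}\quad(x+h,\ x+h,\ x+h,\ x+3h)$$
have equal sums and equal sums of squares. Form two spectra by repeating each tuple $j$ times. For fixed $r$, the differences $t_r-t_r'$ and $\tau_r-\tau_r'$ stay bounded as $j\to\infty$, while $\tau_r\to\infty$. So the spectra are eventually $R$-close, for every $R$.

a) The ratio of the two values of $\sum f(\lambda_s)$ does not depend on $j$. By Theorem 3.4, estimability forces it to equal 1. This means
$$f(x+3h)-3f(x+2h)+3f(x+h)-f(x)=0.$$
A continuous function with vanishing third differences is a polynomial of degree at most two. Conversely, positivity gives $c_1,c_2\ge0$. Then $c_1\widehat t_1+c_2\widehat\tau_1^2$ is ratio-consistent by Lemma 3.3, since $\tau_1\le t_1$.

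b) Take $x=h=1$. The largest eigenvalues are 3 and 4, the sums of squares agree, and the sums of cubes are $82j$ and $88j$. Apply Theorem 3.4.

c) By Lemma 3.3, $\widehat\tau_1\ge\tau_1/2$ outside an event of probability at most $C/\sqrt n$. In that case the error is at most
$$2\big(|\widehat t_s-t_s|+|\widehat t_{s+1}-t_{s+1}|+|\widehat\tau_1-\tau_1|\big)/\tau_1 .$$
Apply Lemma 3.3 again. ∎

## References

Acharya, J., Das, H., Orlitsky, A. and Suresh, A. T. (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *Proc. ICML*.

Andoni, A. and Nguyen, H. L. (2013). Eigenvalues of a matrix in the streaming model. *Proc. SODA*.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Brennan, M., Bresler, G. and Huang, B. (2022). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. arXiv:2206.14896.

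Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* 15.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.

Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. *Proc. SODA*.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

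Olshanski, G. and Vershik, A. (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. *Amer. Math. Soc. Transl. Ser. 2*, 175.

Pauly, M., Ellenberger, D. and Brunner, E. (2015). Analysis of high-dimensional one group repeated measures designs. *Statistics* 49.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Sattler, P. and Pauly, M. (2018). Inference for high-dimensional split-plot-designs: a unified approach for small to large numbers of factor levels. *Electron. J. Stat.* 12.

Sattler, P. and Pauly, M. (2022). Inference for high-dimensional split-plot designs with different dimensions between groups. arXiv:2207.09382.

Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the t-distribution. *Ann. Math. Statist.* 14.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.

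Swartworth, W. and Woodruff, D. P. (2023). Optimal eigenvalue approximation via sketching. arXiv:2304.09281.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* 128.

Wang, R. and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.

Yang, L. F. (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* 105.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
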